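\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{observation}{Observation}
\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\la}{\leftarrow}

\title{Geographic Gossip on Geometric Random Graphs\\ with Limited Non-Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geographic Gossip averages the values of $n$ sensors on a Geometric Random Graph in $\tilde O(n^{3/2})$ transmissions, using convex pairwise updates. Narayanan lowered this to $n^{1+o(1)}$ by allowing non-convex affine updates. We determine how much non-convexity is needed to reach any cost in between. We consider protocols made of routed, sum-preserving pairwise exchanges, whose schedule may depend on the graph but not on the data, and we count only the transmissions that carry these exchanges. At the standard connectivity radius, we find the optimal cost of halving the error, up to a constant factor, under each of three restrictions. With $k$ non-convex updates it is $\Theta(n+n^{3/2}/\sqrt{(k+1)\log n})$. If only $m\geq1$ well placed sensors may make such updates, it is $\Theta(n+n^{7/6}m^{-1/6}/\sqrt{\log n})$, so one sensor changes the exponent from $3/2$ to $7/6$. If the coefficients must lie within $n^{-\beta}$ of $[0,1]$, for a fixed $0<\beta<3/2$, it is $\Theta(n^{1+\beta/3})$. The exact average costs only $O(n\log\log n)$ more. On an arbitrary connected graph, with a separate limit on the coefficients at each sensor, the optimal cost is within a factor $O(\log n)$ of the value of a facility location problem.
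\end{abstract}

\section{Introduction}

A Geometric Random Graph $G(n,r)$ has as its vertices $n$ independent uniform points of the unit square, called sensors, and joins those at distance at most $r$. Each sensor holds a number, and a gossip algorithm brings all the numbers close to their mean through a sequence of pairwise updates. Energy is measured by the number of one-hop transmissions. A linear update of two values that preserves their sum, and leaves equal values alone, must have the form
\begin{equation}\label{e:exchange}
x_u\la x_u+\alpha(x_v-x_u),\qquad x_v\la x_v+\alpha(x_u-x_v),
\end{equation}
where both right hand sides use the old values. The update is {\it convex} if $\alpha\in[0,1]$. Otherwise it amplifies the difference between the two values. Amplification saves transmissions, but it also amplifies errors. It is therefore natural to treat it as a resource, and to ask what a given amount of it can buy.

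\subsection{Related Work}

Let $r=\Theta(\sqrt{\log n/n})$. Gossip between neighbors with $\alpha=1/2$ uses $\tilde\Theta(n^2)$ transmissions \cite{Boyd}. Dimakis, Sarwate and Wainwright \cite{DSW} routed packets to distant partners, and reached accuracy $\epsilon$ with $O(n^{3/2}\log(1/\epsilon)/\sqrt{\log n})$ transmissions.

Narayanan \cite{Nar} introduced non-convex updates into this setting and obtained $n(\log(n/\epsilon))^{O(\log\log n)}$. In his algorithm, the representative of a square of sensors uses a coefficient proportional to the population of the square, so that one packet acts for all of it. The coefficients are as large as $\Omega(\sqrt n)$, and $n^{1-o(1)}$ sensors make non-convex updates. The lower bound in \cite{Nar} is the trivial $\Omega(n)$. We know of no earlier superlinear lower bound for protocols that may make some non-convex updates.

Nearly linear cost has also been reached with other kinds of update. Path averaging \cite{BDTV} averages all the sensors on a route at once, and costs $O(n\log(1/\epsilon))$ for a regular routing rule on the torus. Multiscale gossip \cite{TR} costs $O(n\log\log n\log(1/\epsilon))$, and rescales and overwrites values. These algorithms are not sequences of updates (\ref{e:exchange}). Neither are those that keep a second variable, such as Push-Sum \cite{KDG}. Our lower bounds do not apply to them. Exact averaging by scheduled convex updates was studied by Ko and Gao \cite{KG} and by Shi et al \cite{Shi}.

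Several of our tools have earlier sources. The use of a large coefficient at a representative is from \cite{Nar}. Determinants were used by Morgenstern \cite{Mor} to prove lower bounds for linear circuits with bounded coefficients. Treating a few unrestricted operations as a perturbation of low rank goes back to Valiant \cite{Val} and to the help gates of Chazelle \cite{Cha}. For arbitrary graphs we adapt the radii of Mettu and Plaxton \cite{MP}, their relation to the cost of facility location \cite{BCIS}, and the random partition of Calinescu, Karloff and Rabani \cite{CKR}. We prove the versions that we need.

\subsection{Our Contribution}

We consider all sequences of routed updates (\ref{e:exchange}) that are chosen without looking at the data. They may be random and may depend on the whole graph. The algorithms of \cite{Boyd,DSW,Nar} are of this kind. On $G(n,r)$ at the standard radius, we limit in turn the number of non-convex updates, the number of sensors that make them, and the distance of the coefficients from $[0,1]$. In each case Theorem~\ref{t:1} gives the optimal cost of halving the error, up to a constant factor.

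A very small amount of non-convexity already lowers the exponent $3/2$. One amplifying sensor gives $7/6$, and coefficients in $[-\frac1n,1+\frac1n]$ give $4/3$. Both exponents are optimal. To reach the cost $n^{1+o(1)}$ of \cite{Nar}, it is necessary to have $n^{1-o(1)}$ non-convex updates and $n^{1-o(1)}$ amplifying sensors. Large coefficients, on the other hand, are not needed: linear cost is possible precisely when they may leave $[0,1]$ by $\Omega(\log\log n/\log n)$.

Theorem~\ref{t:2} treats every connected graph and every assignment of coefficient limits to its sensors. It identifies the optimal cost, within a factor $O(\log n)$, with the value of a facility location problem.

The main tool for the lower bounds is Lemma~\ref{l:det}. It shows that many slightly non-convex updates can do no more than a few strongly non-convex ones, however they are interleaved with convex updates. Our algorithms are schedules computed from the graph, and we do not count the messages needed to set them up. They are not decentralized.

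\section{Preliminaries}

Let $G$ be a connected graph on a set $V$ of $n\geq3$ sensors, with hop distance $d$. Norms are Euclidean unless marked, and logarithms are natural. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ for $a=\Theta(b)$. The indicator vector of a set $C$ is $\one_C$.

\begin{defn}
The {\em exchange} $(u,v,\alpha)$, for $u\neq v$, is the update (\ref{e:exchange}). Its {\em cost} is $d(u,v)$. Its {\em excess} $\xi$ is the distance from $\alpha$ to $[0,1]$, and its {\em gain} is $g=1+2\xi$.
\end{defn}

The cost is half the number of transmissions in a round trip along a shortest path. The matrix of the exchange is $I-\alpha\bb\bb^T$, where $\bb=\e_u-\e_v$. It multiplies $x_u-x_v$ by $1-2\alpha$, and $g=\max\{1,|1-2\alpha|\}$. The exchange with $\alpha=1$ is a {\it swap}. A product of convex exchanges is doubly stochastic, so it increases neither the $\ell_1$ norm nor the $\ell_2$ norm.

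In $G(n,r)$ we take $r=c_0\sqrt{\log n/n}$, for a sufficiently large constant $c_0$ on which the implied constants may depend. Let $\ell_0$ be the power of two in $(r/6,r/3]$, and call the dyadic squares of side $\ell_0$ {\it tiles}. By the Chernoff bound, with probability $1-n^{-\Omega(1)}$ (w.h.p.) every tile contains between $n\ell_0^2/2$ and $2n\ell_0^2$ sensors. We assume from now on that this holds and that $n$ is large. Sensors in the same tile, or in tiles sharing a side, are adjacent. Hence
\begin{equation}\label{e:dist}
|u-v|/r\ \leq\ d(u,v)\ \lesssim\ 1+|u-v|/r .
\end{equation}

\subsection{Problem Statement}

A {\it schedule} is a finite sequence of exchanges. We denote the product of their matrices by $M$. A {\it protocol} is a random schedule whose law does not depend on the values held by the sensors. Its cost is the expected total cost of its exchanges. Since $M\one=\one$ and sums are preserved, it is enough to consider inputs of mean zero.

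\begin{defn}
A protocol {\em averages} if $\p\left[\|M\x\|\leq\frac12\|\x\|\right]\geq\frac12$ for each $\x$ of mean zero. A schedule is {\em exact} if $M=\one\one^T/n$.
\end{defn}

The first requirement is weak, so lower bounds for it also hold for every smaller error and failure probability.

\begin{theorem}\label{t:1}
W.h.p.\ the following hold in $G(n,r)$, for all integers $k\geq0$ and $1\leq m\leq n$ and all $0<\eta\leq\frac12$.
\begin{enumerate}
\item[(a)] Among protocols that average and make at most $k$ non-convex exchanges, the optimal cost is
\[
\Theta\left(n+\frac{n^{3/2}}{\sqrt{(k+1)\log n}}\right).
\]
\item[(b)] Among protocols that average and in which every non-convex exchange has an endpoint in a set $A$ of $m$ sensors, the optimal cost for the best choice of $A$ is
\[
\Theta\left(n+\frac{n^{7/6}}{m^{1/6}\sqrt{\log n}}\right).
\]
\item[(c)] Among protocols that average and have all coefficients in $[-\eta,1+\eta]$, the optimal cost is
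\[
\Theta\left(\min\left\{\frac{n^{3/2}}{\sqrt{\log n}},\ \ n+n\left(\frac{\log(1/\eta)}{\eta\log n}\right)^{1/3}\right\}\right).
\]
\end{enumerate}
In each case there is an exact schedule that obeys the same restriction and meets the same upper bound with an additional term $O(n\log\log n)$.
\end{theorem}

Now let $G$ be any connected graph, and give each sensor $v$ an {\it allowance} $\eta_v\in[0,\infty]$. An exchange between $u$ and $v$ is {\it permitted} if its excess is at most $\max\{\eta_u,\eta_v\}$. With $1/0=\infty$ and $1/\infty=0$, define
\[
f(v)=1+\min_{a\in V}\left(d(v,a)+\frac1{\eta_a}\right),\qquad
\Phi=\min_{\emptyset\neq S\subseteq V}\left(\sum_{v\in V}d(v,S)+F(S)\right).
\]
Here $F(S)=\sum_{c\in S}f(c)$ if $|S|\geq2$, and $F(S)=0$ if $|S|=1$. Thus $\Phi$ is the cost of facility location with opening costs $f$, except that a lone facility is free. We have $\Phi\geq n-1$. The function $f$ is either identically infinite or $1$-Lipschitz with respect to $d$.

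\begin{theorem}\label{t:2}
For every connected graph and all allowances, every protocol that averages by permitted exchanges costs $\Omega(\Phi/\log n)$, and there is an exact schedule of permitted exchanges that costs $O(\Phi\log n)$. The implied constants are absolute.
\end{theorem}

\section{Overview of Algorithm and Lower Bound}

Cut the unit square into squares of side $\ell$. Convex exchanges can average within all of them at a total cost of $O(n\ell/r)$. Before this is done, the sum in each square must be made zero. We achieve that with $O(1)$ non-convex exchanges per square, of gain $O(n\ell^2)$. If each of these has price $P$, the total is about
\[
\frac{n\ell}{r}+\frac{P}{\ell^2}.
\]
When there is only one amplifying sensor, the two values are carried to it and back by swaps, so $P\approx1/r$. The best choice is then $\ell\approx n^{-1/3}$, which gives the exponent $7/6$. When the excess is limited to $\eta$, one large gain is built from $P\approx\log(n\ell^2)/\eta$ small ones.

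The lower bound shows that this accounting cannot be improved. A protocol of cost $T$ makes few exchanges across the boundary of a typical square of side $\ell\gg Tr/n$. If its exchanges were convex, the indicator of such a square would hardly change. To average, the protocol must therefore differ substantially from its convex version in about $\ell^{-2}$ independent directions. An exchange of unlimited gain accounts for at most one direction, since it is a perturbation of rank one. We show by a determinant argument that exchanges of small gain account for one direction only when the product of their gains reaches a fixed power of $n\ell^2$.

\section{Description of the Algorithm}

\subsection{Notation}

The graph is arbitrary in this section. We are given a set $S$ of $K\geq3$ sensors, called {\it heads}. Fix a spanning tree rooted at a head and list $V$ in depth-first order. The distances between consecutive members of this list, or of any sublist, sum to at most $2n$. Let $c_1,\dots,c_K$ be the heads in this order, so that $c_1$ is the root. The other sensors are partitioned into possibly empty {\it groups} $R_1,\dots,R_K$. Put
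\[
D=\sum_{i=1}^K\sum_{v\in R_i}d(v,c_i).
\]

\subsection{The Protocol}

We use three subroutines.

\medskip\noindent
$Gather(w_1,\dots,w_q)$\{
\begin{enumerate}
\item For $i=q-1,\dots,1$, make the exchange $\left(w_i,w_{i+1},\frac{q-i}{q-i+1}\right)$.
\end{enumerate}
\}

These exchanges are convex. By induction, step $i$ leaves at $w_i$ the mean of the original values of $w_i,\dots,w_q$. So if $\Gamma$ is the $q\times q$ matrix of the subroutine, then $\Gamma^T\e_{w_1}=\one/q$. The same exchanges in reverse order have the matrix $\Gamma^T$.

\medskip\noindent
$Drain(R,b)$, for $R=\{w_1,\dots,w_q\}$ and a sensor $b\notin R$ that holds $0$\{
\begin{enumerate}
\item $Gather(w_1,\dots,w_q)$.
\item Make the exchange $(w_1,b,q)$.
\item Make the exchanges of step 1 in reverse order.
\end{enumerate}
\}

If $R$ is empty, nothing is done. Otherwise let $\mu$ be the mean of the values $\x_R$ on $R$. Step 2 subtracts $q\mu$ from the value of $w_1$, so the final values on $R$ are
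\[
\Gamma^T(\Gamma\x_R-q\mu\,\e_{w_1})=\Gamma^T\Gamma\x_R-\mu\one .
\]
This is the orthogonal projection of $\Gamma^T\Gamma\x_R$ onto the vectors of sum zero. Thus $Drain$ makes the sum on $R$ zero without increasing the norm on $R$.

\medskip\noindent
$Sweep$, called when $c_1$ holds $0$\{
\begin{enumerate}
\item For $i=2,\dots,K-1$, make the exchanges $(c_{i+1},c_i,\frac12)$, $(c_{i+1},c_{i-1},-1)$, $(c_i,c_{i-1},\frac12)$.
\end{enumerate}
\}

In step $i$ the values of $(c_{i-1},c_i,c_{i+1})$ change as follows, where $z=(y+y')/2$:
\[
(0,y,y')\ \to\ (0,z,z)\ \to\ (-z,z,2z)\ \to\ (0,0,2z).
\]
So after $Sweep$, all of $c_1,\dots,c_{K-1}$ hold $0$.

\medskip\noindent
The main routine is the following.

\medskip\noindent
$Balance$\{
\begin{enumerate}
\item $Gather$ on the depth-first list of $V$; $Sweep$.
\item $Drain(R_i,c_i)$ for $i=2,\dots,K-1$; $Sweep$.
\item $Drain(R_1,c_2)$; $Sweep$.
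\item $Drain(R_K,c_2)$; $Sweep$.
\end{enumerate}
\}

The protocol runs $Balance$, and then averages within each group by convex exchanges, as in Lemma~\ref{l:convex} below.

\section{Analyzing the Number of Transmissions}

\begin{lemma}\label{l:balance}
$Balance$ maps each $\x$ of mean zero to a vector that vanishes on $S$, has sum zero on every group, and has norm at most $\|\x\|$. It costs $O(n+D)$. It makes at most $5K$ non-convex exchanges, each with gain at most $3+2\max_i|R_i|$. Each of them involves a head, and each head is involved in $O(1)$ of them.
\end{lemma}

\begin{pf}
The first $Gather$ does not increase the norm, and it leaves the mean, which is $0$, at $c_1$. No $Drain$ touches $c_1$, so every subroutine is called under its stated condition. After the first $Gather$, each group is changed only by its own $Drain$. At the end, $c_1,\dots,c_{K-1}$ hold $0$ and all the groups have sum zero. Hence $c_K$ holds $0$ too, and the bound on the norm follows.

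The first $Gather$ and each $Sweep$ cost $O(n)$. Draining $R_i$ costs $O(\sum_{v\in R_i}d(v,c_i))$ by the triangle inequality, plus at most $n$ if $i$ is $1$ or $K$. Each of the four calls to $Sweep$ makes $K-2$ non-convex exchanges, of gain $3$. Each $Drain$ makes at most one, of gain $2|R_i|-1$.
\end{pf}

In particular, with $S=V$, every connected graph has an exact schedule of cost $O(n)$ with coefficients in $[-1,1]$.

\begin{lemma}\label{l:convex}
Let $R$ be a set of $q\geq2$ sensors, let $c$ be any sensor, and let $D_R=\sum_{v\in R}d(v,c)$. The following can be done by convex exchanges within $R$ that do not depend on the data.
\begin{enumerate}
\item[(i)] For values of sum zero on $R$, the expected squared norm can be multiplied by at most $e^{-3}$, at expected cost at most $6D_R$.
\item[(ii)] If $R$ is the union of two given disjoint sets, on each of which the values are constant, then all values on $R$ can be made equal at cost at most $2D_R$.
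\item[(iii)] Arbitrary values on $R$ can be made equal at cost at most $2D_R\lceil\log_2q\rceil$.
\end{enumerate}
\end{lemma}

\begin{pf}
For (i), make $3q$ exchanges with $\alpha=\frac12$ between independent uniform pairs. Each multiplies the expected squared norm by $1-\frac1{q-1}$, and has expected cost at most $2D_R/q$.

For (ii) we use the transfers of Hardy, Littlewood and P\'olya \cite{HLP}. By linearity it suffices to find a schedule for the indicator of one of the two sets. Let $\mu$ be its mean on $R$. As long as the values are not all $\mu$, choose a sensor above $\mu$ and a sensor below $\mu$. A convex exchange sets the one that is farther from $c$, say $u$, to $\mu$. This costs at most $2d(u,c)$, and $u$ is never chosen again.

For (iii), halve $R$ recursively and apply (ii).
\end{pf}

The next lemma moves a non-convex exchange to a place where it is permitted, and breaks it into small steps.

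\begin{lemma}\label{l:move}
Let $(u,v,\alpha)$ be a non-convex exchange of gain $g$, let $a$ be any sensor, and let $0<\eta\leq\infty$. The matrix of the exchange is a product of swaps and of exchanges of excess at most $\eta$ between $a$ and a neighbor of $a$, with total cost
\[
O\left(d(u,v)+d(u,a)+(1+1/\eta)\log g\right).
\]
\end{lemma}

\begin{pf}
Let $a'$ be a neighbor of $a$. At most two swaps within $\{u,v,a,a'\}$ bring the values of $u$ and $v$ to $a$ and $a'$. Each costs at most $d(u,v)+d(u,a)+1$. Put $p=\lceil(1+1/\eta)\log g\rceil$. Since $\log(1+2\eta)\geq1/(1+1/\eta)$, we have $g^{1/p}\leq1+2\eta$. Make $p$ exchanges between $a$ and $a'$, each multiplying their difference by $\pm g^{1/p}$, with signs chosen so that the product is $1-2\alpha$. Then undo the swaps.
\end{pf}

\noindent{\bf Upper bounds in Theorem~\ref{t:1}.}
Let $\ell\in[\ell_0,\frac12]$ be a power of two. Choose one head in each dyadic square of side $\ell$, and let the other sensors of the square be its group. Then $K=\ell^{-2}$, $D=O(n\ell/r)$, and the gains are $O(n\ell^2)$. Run $Balance$, followed by Lemma~\ref{l:convex}(i) in each group with at least two sensors. Since $4e^{-3}<\frac12$, this protocol averages, by Markov's inequality. Its cost is $O(n\ell/r)$. Applying Lemma~\ref{l:convex}(i) to $V$ alone gives a {\it convex protocol} of cost $O(n/r)$.

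To get an exact schedule, replace the last stage as follows. Within each tile, equalize the members of the group by Lemma~\ref{l:convex}(iii). A tile is a clique of $O(\log n)$ sensors, so this costs $O(n\log\log n)$ in all. Then merge dyadic squares four at a time, using Lemma~\ref{l:convex}(ii) three times, until side $\ell$ is reached. The merges into squares of side $\ell'$ cost $O(n\ell'/r)$, and these costs sum to $O(n\ell/r)$. The convex protocol is treated in the same way, with $\ell=1$. It remains to choose $\ell$.

(a) If $k<20$, use the convex protocol. Otherwise take the least $\ell\geq\ell_0$ with $5\ell^{-2}\leq k$. Then $\ell\asymp\max\{r,k^{-1/2}\}$, and the cost is $O(n+n/(r\sqrt k))$.

(b) Place one member of $A$ in each dyadic square of a suitable side $\asymp\max\{r,m^{-1/2}\}$, and any remaining members arbitrarily. Every sensor is then within $O(1+1/(r\sqrt m))$ hops of $A$. Apply Lemma~\ref{l:move}, with $\eta=\infty$, to each non-convex exchange. Since $\ell^{-2}\log(n\ell^2)\leq n$, the cost becomes
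\[
O\left(\frac{n\ell}{r}+\frac1{\ell^2r\sqrt m}\right).
\]
For $\ell\asymp\max\{r,(n\sqrt m)^{-1/3}\}$ this is $O(n+n^{2/3}m^{-1/6}/r)$, as claimed.

(c) Let $\tau=1+\left(\frac{\log(1/\eta)}{\eta\log n}\right)^{1/3}$. We need a cost of $O(\min\{n/r,n\tau\})$. If $\tau r>\frac14$, use the convex protocol. Otherwise take $\ell\asymp\tau r$, and apply Lemma~\ref{l:move} with $a=u$. The cost is
\[
O\left(n\tau+\frac{n\log(n\ell^2)}{\eta\tau^2\log n}\right).
\]
We have $\log\tau\lesssim\log(1/\eta)$ and $\log\log n\leq\eta\log n+\log(1/\eta)$. Therefore
\[
\log(n\ell^2)\ \lesssim\ \eta\log n+\log(1/\eta)\ \leq\ \eta\tau^3\log n,
\]
and the cost is $O(n\tau)$. \hfill$\Box$

\medskip\noindent{\bf Upper bound in Theorem~\ref{t:2}.}
Let $S$ attain $\Phi$. If $|S|=1$, apply Lemma~\ref{l:convex}(iii) to $V$. If $|S|=2$, add any third sensor to $S$. Since $f$ is $1$-Lipschitz, this raises the objective by at most $\Phi+n=O(\Phi)$. So we may assume $|S|\geq3$. Assign every other sensor to the group of a nearest head. Run $Balance$, and then Lemma~\ref{l:convex}(iii) in each group. This is exact and costs $O(n+D\log n)$. Each non-convex exchange $(u,v,\alpha)$ has a head, say $u$, as an endpoint. Replace it by Lemma~\ref{l:move}, with the sensor $a$ that attains $f(u)$ and with $\eta=\eta_a$. This costs $O(d(u,v)+f(u)\log n)$. Each head is charged $O(1)$ times, so the total is $O(\Phi\log n)$. \hfill$\Box$

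\section{Notes on Optimality}

We now prove the lower bounds. Throughout this section, $T<\infty$ is the cost of a protocol that averages. An exchange {\it crosses} a set if exactly one of its endpoints is in the set, and is {\it inside} the set if both are.

\begin{defn}
For a given schedule, a nonempty set $C\subseteq V$ is {\em quiet} if at most $|C|/200$ exchanges cross it. It is {\em mixed} if $\|M\one_C\|\leq\frac45\|\one_C\|$. It is {\em good} if it is both quiet and mixed.
\end{defn}

\begin{observation}\label{o:1}
We have $T\geq n/4$. Any fixed nonempty set $C$ with $|C|\leq n/2$ is mixed with probability at least $\frac12$.
\end{observation}

\begin{pf}
If $v$ takes part in no exchange, then $M$ fixes $\e_v-\one/n$. So each sensor takes part with probability at least $\frac12$, and $T\geq n/4$. Next write $\one_C=p\one+\y$, where $p=|C|/n$. Both $\y$ and $M\y$ are orthogonal to $\one$. When $\|M\y\|\leq\frac12\|\y\|$, we get
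\[
\|M\one_C\|^2\leq\left(p+\tfrac14(1-p)\right)|C|\leq\tfrac58|C|<\tfrac{16}{25}|C| .
\]
\end{pf}

The following lemma, proved in the Appendix, says that every good set must be paid for.

\begin{lemma}\label{l:key}
Fix a schedule, with gains $g_t$. For $W\subseteq V$ and a real $s\geq1$, let
\[
\nu(W,s)=\#\{t:\ t\text{ crosses }W\}+\sum_{t\text{ inside }W}\min\left\{1,\frac{\log g_t}{\log(2s)}\right\}.
\]
If $W$ contains $K$ disjoint good sets, each of size at least $s$, then $K\leq4000\,\nu(W,s)$.
\end{lemma}

\noindent{\bf Lower bounds in Theorem~\ref{t:1}.}
Let $\ell$ be the least power of two that is at least $20000\,Tr/n$. Thus $\ell\asymp Tr/n$, and $\ell\geq r$ by Observation~\ref{o:1}. If $\ell>\frac12$, then $T\gtrsim n/r$, which implies all three bounds. So assume $\ell\leq\frac12$.

Shift the grid of side $\ell$ in each coordinate by a uniformly random multiple of $\ell_0$, wrapping around the edges of the unit square. The shifts are independent of each other and of the schedule. This partitions the sensors into $N=\ell^{-2}$ {\it cells}. Each cell has at least $s:=n\ell^2/2$ sensors, and at most $2n\ell^2\leq n/2$. The endpoints of an exchange $(u,v,\alpha)$ lie in different cells with probability at most
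\[
2(|u-v|+\ell_0)/\ell\ \leq\ 3r\,d(u,v)/\ell .
\]
An exchange crosses at most two cells, and a cell that is not quiet is crossed more than $s/200$ times. So the expected number of such cells is at most
\[
\frac{6Tr/\ell}{s/200}=\frac{2400\,Tr}{n\ell}\,N\leq\frac N8 .
\]
By Observation~\ref{o:1}, the expected number of good cells is at least $3N/8$. In each case below we apply Lemma~\ref{l:key} to every outcome and take expectations.

(a) We have $\nu(V,s)\leq k$. Hence $\ell^{-2}\lesssim k$, and $T\gtrsim n/(r\sqrt{k+1})$.

(b) Let $A$ be any set of $m$ sensors, and put $\theta_0=1/(12\sqrt m)$. If $\ell>\theta_0$, then
\[
T\ \gtrsim\ \frac n{r\sqrt m}\ \geq\ \frac{n^{2/3}}{r\,m^{1/6}},
\]
because $m\leq n$. Otherwise choose $\theta$ uniformly from $[0,\theta_0]$, independently of everything else. Let $W$ consist of the sensors at Euclidean distance more than $\theta$ from $A$. A cell that is not contained in $W$ lies, on the torus, in a square of side $4\theta_0$ centered at a member of $A$. These squares have total area at most $\frac19$. So the expected number of good cells contained in $W$ is at least $N/4$.

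All exchanges inside $W$ are convex. An exchange crosses $W$ with probability at most $|u-v|/\theta_0\leq r\,d(u,v)/\theta_0$. Hence $\E\,\nu(W,s)\leq Tr/\theta_0$, and
\[
\left(\frac n{Tr}\right)^2\asymp N\lesssim Tr\sqrt m .
\]
Again $T\gtrsim n^{2/3}m^{-1/6}/r$.

(c) The expected number of exchanges is at most $T$, and $\log g_t\leq2\eta$. Hence
\[
N\ \lesssim\ \E\,\nu(V,s)\ \leq\ \frac{2\eta T}{\log(2s)} .
\]
Put $\tau=T/n$. Since $\ell\asymp\tau r$, this reads
\begin{equation}\label{e:tau}
\tau^3\ \gtrsim\ \frac{\log(2s)}{\eta\log n}.
\end{equation}
Also $s\asymp\tau^2\log n$, so (\ref{e:tau}) gives $s^{3/2}\gtrsim\sqrt{\log n}/\eta$. For large $n$ it follows that $\log(2s)\geq\frac23\log(1/\eta)$. Substituting this in (\ref{e:tau}) gives the stated bound.

In all three cases, the additive term $n$ comes from Observation~\ref{o:1}. \hfill$\Box$

\medskip
On an arbitrary graph, the size of the cells has to vary from place to place. The next lemma is also proved in the Appendix.

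\begin{lemma}\label{l:cells}
There are a function $\rho:V\to\{0,1,2,\dots\}$ and a random partition of $V$ into cells with the following properties, where $w(C)=\sum_{u\in C}\rho(u)$ and $H_n=\sum_{i\leq n}1/i$.
\begin{enumerate}
\item[(i)] $\Phi\leq7(w(V)+n)$.
\item[(ii)] Every cell $C$ has $|C|\leq n/2$, $\ w(C)\leq3|C|\min_C\rho$, and $w(C)\leq3\min_Cf$.
\item[(iii)] For all $u,v$, we have $\rho(u)\,\p[u\text{ and }v\text{ are in different cells}]\leq12H_n\,d(u,v)$.
\end{enumerate}
\end{lemma}

\noindent{\bf Lower bound in Theorem~\ref{t:2}.}
Draw this partition independently of the schedule, and call $w(C)$ the weight of $C$. By Observation~\ref{o:1}, the mixed cells have expected total weight at least $w(V)/2$. We bound separately the cells that are not quiet and the cells that are good.

If $C$ is not quiet, then by (ii) its weight is at most $600\min_C\rho$ times the number of exchanges that cross it. So the total weight of such cells is at most $600\sum(\rho(u_t)+\rho(v_t))$, summed over the exchanges whose endpoints $u_t,v_t$ are in different cells. By (iii), its expectation is $O(T\log n)$.

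If $f$ is infinite, all exchanges are convex, and Lemma~\ref{l:key} with $W=V$ shows that no cell is good. Otherwise let $W_y=\{v:f(v)>y\}$, and let $K_y$ be the number of good cells contained in $W_y$. By (ii) and Lemma~\ref{l:key},
\[
\sum_{C\text{ good}}w(C)\ \leq\ 3\sum_{C\text{ good}}\min_Cf\ =\ 3\int_0^\infty K_y\,dy\ \leq\ 12000\int_0^\infty\nu(W_y,1)\,dy .
\]
Consider an exchange between $u$ and $v$, and let $\eta=\max\{\eta_u,\eta_v\}$. It crosses $W_y$ for $y$ in an interval of length $|f(u)-f(v)|\leq d(u,v)$. If it is convex, it contributes nothing more to the integral. If it is not, then $\eta>0$, and it is inside $W_y$ only for $y<\min\{f(u),f(v)\}\leq1+1/\eta$. It then contributes at most
\[
(1+1/\eta)\min\{1,\log_2(1+2\eta)\}\ \leq\ (1+1/\eta)\min\{1,3\eta\}\ \leq\ 4
\]
more. So the integral is at most five times the cost of the schedule, and the good cells have expected total weight $O(T)$.

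Therefore $w(V)=O(T\log n)$. Since $n\leq4T$, property (i) gives $\Phi=O(T\log n)$. \hfill$\Box$

\section{Concluding Remarks}

For pairwise protocols that are independent of the data, Theorem~\ref{t:1} gives the whole range of optimal costs between the convex algorithm of \cite{DSW} and linear cost. The three trade-offs have one source. A region that is averaged with little communication across its boundary requires either an exchange that reaches out of a surrounding area, or a product of gains within that area that is polynomial in its population. This is why the general answer is a facility location problem. The lower bounds allow full knowledge of the graph and free coordination, so better control mechanisms cannot circumvent them.

\section{Future Directions}

Our schedules use exact arithmetic and a prescribed order of exchanges, and $Sweep$ can create values of order $n\|\x\|_\infty$. We do not know whether the exponent $7/6$ can be reached with one amplifying sensor when the exchanges are driven only by independent Poisson clocks. It would also be of interest to close the gap of order $\log^2n$ between the two bounds of Theorem~\ref{t:2}, separately for approximate and for exact averaging.

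\appendix
\section{Appendix}

Let $C_1,\dots,C_K$ be disjoint sets of sensors, each of size at least $s\geq1$. Let $U$ be the $n\times K$ matrix with the orthonormal columns $\uu_i=\one_{C_i}/\sqrt{|C_i|}$. For every vector $\y$,
\begin{equation}\label{e:U}
\|U^T\y\|\ \leq\ \|U^T\y\|_1\ \leq\ \|\y\|_1/\sqrt s .
\end{equation}
The {\it convex version} of a schedule is obtained by replacing each coefficient by the nearest point of $[0,1]$. Singular values are written $\sigma_1\geq\sigma_2\geq\cdots$.

\begin{lemma}\label{l:det}
Let $M$ be the matrix of a schedule, let $M_0$ be the matrix of its convex version, and let $\Lambda=\sum_t\log g_t$. Then, for $1\leq j\leq K$,
\[
\sigma_j\left(U^T(M-M_0)U\right)\ \leq\ \frac{2e}{s}\cdot\frac\Lambda j\cdot e^{\Lambda/j}.
\]
\end{lemma}

\begin{pf}
Let the columns of $P$ and $Q$ be the first $j$ left and right singular vectors of $U^T(M-M_0)U$. Let $\mathcal N$ be the set of non-convex steps, with coefficients $\alpha=(\alpha_t)_{t\in\mathcal N}$. For any real vector $a=(a_t)_{t\in\mathcal N}$, let $M(a)$ be the matrix of the schedule with $a$ in place of $\alpha$, and put
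\[
\Delta(a)=\det\left(P^TU^T(M(a)-M_0)UQ\right).
\]
Then $\Delta(\alpha)=\sigma_1\cdots\sigma_j\geq\sigma_j^j$. As a function of a single $a_t$, the matrix in the determinant is a fixed matrix plus $a_t$ times a matrix of rank at most one. Hence $\Delta$ is affine in each $a_t$ separately.

For $t\in\mathcal N$, let $\bar\alpha_t\in\{0,1\}$ be the point of $[0,1]$ nearest to $\alpha_t$, and let $\xi_t$ be the excess. Then
\[
\alpha_t=(1+\xi_t)\,\bar\alpha_t-\xi_t\,(1-\bar\alpha_t).
\]
For $Z\subseteq\mathcal N$, let $a^Z_t$ be $1-\bar\alpha_t$ if $t\in Z$, and $\bar\alpha_t$ otherwise. Expanding in one coordinate at a time, we get
\begin{equation}\label{e:expand}
\Delta(\alpha)=\sum_{Z\subseteq\mathcal N}\ \prod_{t\in Z}(-\xi_t)\prod_{t\in\mathcal N\setminus Z}(1+\xi_t)\ \Delta(a^Z).
\end{equation}

Every schedule on the right is convex, and $M(a^\emptyset)=M_0$. Changing the coefficients in $Z$ one by one, we write $M(a^Z)-M_0$ as a sum of $|Z|$ matrices $\pm X\bb\bb^TY$. Here $X$ and $Y$ are doubly stochastic and $\|\bb\|_1=2$. By (\ref{e:U}), both $U^TX\bb$ and $U^TY^T\bb$ have norm at most $2/\sqrt s$. So the $j\times j$ matrix in $\Delta(a^Z)$ has rank at most $|Z|$, and its singular values sum to at most $4|Z|/s$. If $|Z|<j$, its determinant is zero. If $|Z|\geq j$, the inequality of arithmetic and geometric means bounds the determinant in absolute value by $(4|Z|/(sj))^j$. In both cases
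\[
|\Delta(a^Z)|\ \leq\ \left(\frac4s\right)^j\binom{|Z|}j .
\]
Substitute this in (\ref{e:expand}), and write the binomial coefficient as a sum over the subsets $J\subseteq Z$ of size $j$. Summing first over $Z$ gives
\[
\sigma_j^j\ \leq\ \left(\frac4s\right)^j\sum_{|J|=j}\ \prod_{t\in J}\xi_t\prod_{t\in\mathcal N\setminus J}(1+2\xi_t)
\ =\ \left(\frac4s\right)^je^\Lambda\sum_{|J|=j}\ \prod_{t\in J}\frac{\xi_t}{1+2\xi_t}.
\]
Since $\xi/(1+2\xi)\leq\frac12\log(1+2\xi)$, the last sum is at most $(\Lambda/2)^j/j!\leq(e\Lambda/(2j))^j$. Taking $j$th roots proves the lemma.
\end{pf}

\noindent{\bf Proof of Lemma~\ref{l:key}:}
Let $C_1,\dots,C_K\subseteq W$ be the good sets. Write $\nu=\nu(W,s)$, and suppose that $\nu<K/4000$.

Call an exchange {\it exceptional} if it crosses $W$, or if it is inside $W$ and has gain at least $2s$. The number $h$ of exceptional exchanges is at most $\nu$. Form a new schedule from the exchanges that are inside $W$ and are not exceptional. Let $M'$ be its matrix, and let $M_0$ be the matrix of its convex version. The logarithms of its gains have sum $\Lambda\leq\nu\log(2s)$.

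First we show that
\begin{equation}\label{e:rank}
\operatorname{rank}\left((M-M')U\right)\leq h .
\end{equation}
Run the original schedule on a vector $\x$ in the range of $U$. The requirement that every exceptional exchange finds equal values at its two endpoints imposes $h$ linear conditions on $\x$. When they hold, the exceptional exchanges change nothing. The values outside $W$ then remain zero, so the exchanges with both endpoints outside $W$ change nothing either. Thus $M\x=M'\x$ on a subspace of codimension at most $h$ in the range of $U$, which proves (\ref{e:rank}).

Next run the convex schedule $M_0$ on $\one_{C_i}$. The values stay in $[0,1]$. Their sum over $C_i$ changes only at exchanges that cross $C_i$, and by at most $1$ each time. As $C_i$ is quiet, $\uu_i^TM_0\uu_i\geq1-\frac1{200}$. Together with $\|M_0\uu_i\|\leq1$, this gives $\|M_0\uu_i-\uu_i\|\leq0.1$. As $C_i$ is mixed, $\|M\uu_i\|\leq0.8$. So the $K\times K$ matrix $L=U^T(M_0-M)U$ satisfies, in the Frobenius norm,
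\[
\|L-I\|_F^2\leq0.81K .
\]
If $\y$ is a unit right singular vector of $L$ with singular value below $\frac1{20}$, then $\|(L-I)\y\|>0.95$. Since $0.9\cdot0.95^2>0.81$, fewer than $0.9K$ singular values are this small. Hence more than $K/10$ of them are at least $\frac1{20}$.

By (\ref{e:rank}), the matrix $L'=U^T(M_0-M')U$ differs from $L$ by a matrix of rank at most $h$. So there is an integer $j>K/10-h>K/20$ with $\sigma_j(L')\geq\frac1{20}$. On the other hand, $\Lambda/j\leq\log(2s)/200$, and Lemma~\ref{l:det} applied to $M'$ gives
\[
\sigma_j(L')\ \leq\ \frac{2e}s\cdot\frac{\log(2s)}{200}\cdot\sqrt{2s}\ =\ \frac e{50}\cdot\frac{\log(2s)}{\sqrt{2s}}\ \leq\ \frac1{25},
\]
because $\log z\leq\frac2e\sqrt z$ for all $z>0$. This is a contradiction. \hfill$\Box$

\medskip\noindent{\bf Proof of Lemma~\ref{l:cells}:}
Let $B(v,z)$ be the closed ball of radius $z$ about $v$ in the metric $d$. Let $\rho(v)$ be the largest integer $z\geq0$ for which
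\[
|B(v,z)|\leq n/2\qquad\text{and}\qquad z\,|B(v,z)|\leq f(v).
\]
Suppose that $u$ and $v$ are adjacent and $\rho(v)\geq1$. Then $B(u,\rho(v)-1)\subseteq B(v,\rho(v))$, and
\[
(\rho(v)-1)\,|B(v,\rho(v))|\leq f(v)-1\leq f(u).
\]
So $\rho(u)\geq\rho(v)-1$. It follows that $\rho$ is $1$-Lipschitz.

(i) Put $\bar\rho=\rho+1$ and $\Sigma=\sum_v\bar\rho(v)=w(V)+n$. Scan the sensors in nondecreasing order of $\bar\rho$. Add $v$ to an initially empty set $S$ if no current member of $S$ is within distance $2\bar\rho(v)$ of it. At the end, $\sum_vd(v,S)\leq2\Sigma$, and the balls $B_c=B(c,\bar\rho(c))$ for $c\in S$ are disjoint.

Every $u\in B_c$ has $\bar\rho(u)\geq\bar\rho(c)/2$. Otherwise $u$ was scanned before $c$, and from then on $S$ had a member within $2\bar\rho(u)<\bar\rho(c)$ of $u$. That member is within $2\bar\rho(c)$ of $c$, so $c$ would not have been added.

At most one ball $B_c$ has more than $n/2$ sensors. For each of the others, the maximality of $\rho(c)$ gives
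\[
f(c)<\bar\rho(c)\,|B_c|\leq2\sum_{u\in B_c}\bar\rho(u).
\]
These opening costs sum to at most $2\Sigma$. If $|S|\geq2$, the one remaining opening cost is at most $2\Sigma+n\leq3\Sigma$, since $f$ is $1$-Lipschitz. Hence $\Phi\leq7\Sigma$.

(ii) Choose $\gamma$ uniformly from $[\frac14,\frac12]$, and independently choose a uniformly random order of $V$. Say that $c$ {\it captures} $u$ if $d(u,c)\leq\gamma\rho(c)$. Every sensor captures itself. Assign each sensor to the first sensor that captures it, and let the cells be the nonempty classes.

The cell $C$ assigned to $c$ lies in $B(c,\rho(c)/2)$, so $|C|\leq n/2$. For $u\in C$ we have $\rho(c)/2\leq\rho(u)\leq3\rho(c)/2$, which gives $w(C)\leq3|C|\min_C\rho$. It also gives
\[
w(C)\leq\tfrac32\rho(c)\,|B(c,\rho(c))|\leq\tfrac32f(c).
\]
Since $\rho(c)\leq f(c)$, every $u\in C$ has $f(u)\geq f(c)-\rho(c)/2\geq f(c)/2$. So $w(C)\leq3\min_Cf$.

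(iii) We may assume that $0<d(u,v)\leq\rho(u)/2$, since the claim is trivial otherwise. Then $\rho(v)\geq\rho(u)/2$. A sensor $c$ that can capture $u$ or $v$ is within $\rho(c)/2$ of one of them. By the Lipschitz property, $\frac32\rho(c)\geq\rho(u)/2$, so $\rho(c)\geq\rho(u)/3>0$. List these sensors in nondecreasing order of
\[
\gamma_c=\min\{d(u,c),d(v,c)\}/\rho(c).
\]
If $u$ and $v$ are in different cells, then the first sensor in the random order to capture either of them captures only one. For this sensor to be the $i$th member $c$ of the list, two independent events must occur. First, $\gamma$ must lie in $[\gamma_c,\gamma_c+d(u,v)/\rho(c))$, which has probability at most $12\,d(u,v)/\rho(u)$. Second, $c$ must come before the $i-1$ earlier members of the list in the random order, which has probability $1/i$. Summing over $i$ proves (iii). \hfill$\Box$

\end{document}
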